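\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\bf Optimal nonparametric estimation for fractional diffusion processes\\ with random effects and unknown drift}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We observe on $[0,T]$ a sample of $N$ fractional diffusions with Hurst index $H\in[1/2,1)$ and drift $a(X(t))+\phi b(t)$, and estimate the compactly supported density $f$ of the random effect $\phi$. The function $a$ is unknown and is only assumed Lipschitz, confining and centered. For densities of smoothness $\beta>0$ and $T$ at least an arbitrarily small power of $N$, we construct an estimator whose squared $L^2$-risk is at most of order
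$[T^{2-2H}\log(1+N^{2/(2\beta+1)}T^{2H-2})]^{-\beta}$.
When $b$ is proportional to the diffusion coefficient, no estimator does better, even if $a$ is known. The rate $N^{-2\beta/(2\beta+1)}$ is then attainable if and only if $T\gtrsim N^{1/((2\beta+1)(1-H))}$.
\end{abstract}

\section{Introduction}

Repeated measurements on a population often show both slowly decaying correlations in time and systematic differences between subjects. The first feature is commonly modeled by fractional Brownian motion (fBm), the centered Gaussian process with $W^H(0)=0$ and
$$\E\,(W^H(t)-W^H(s))^2=|t-s|^{2H}.$$
Inference for equations driven by fBm rests largely on the martingale transformation of \cite{NVV}; see \cite{KLB,Mishura}. The second feature is modeled by giving each subject an unobserved random coefficient, whose density is then a main object of study.

For Brownian noise, kernel and deconvolution estimators of this density were built by Comte, Genon-Catalot and Samson \cite{CGS}; see also \cite{Dion} and the review \cite{Delattre}. El Omari, El Maroufy and Fuchs \cite{EEF} treated the fractional model
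$$dX(t)=\big(a(X(t))+\phi b(t)\big)dt+\sigma(t)dW^H(t).$$
Their main result (Proposition 3.2 and Corollary 3.3) states that, for unknown $a$, a kernel estimator attains the rate $N^{-2\beta/(2\beta+1)}$ on a Nikol'ski class when $T\ge N^{(2\beta+3)/(2\beta+1)}$. Prakasa Rao \cite{PR} extended the approach to mixed fBm. Chebli, Fathallah and Slaoui \cite{CFS} combined maximum likelihood with Bernstein polynomials, for known $a$ and compactly supported $f$.

In the work known to us, $a$ is either specified or neglected. In \cite{EEF} an unknown $a$ is neglected, and this is justified by assuming that its time average along the path vanishes. A mean-reverting drift violates that assumption, since in the long run it cancels the random effect (Section \ref{S4}). Two questions therefore remain. Can $f$ be estimated at the optimal rate when $a$ is unknown and not negligible? And how long must the paths be?

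We answer both. For a nonparametric class of confining drifts we attain the rate that is optimal for known $a$, at every polynomial horizon. The drift need only be Lipschitz, however smooth $f$ is, and it need not be monotone. We use no stationarity or mixing. For instance, with $H=3/4$, $\beta=2$ and constant $b/\sigma$, the rate $N^{-4/5}$ is attainable exactly when $T\gtrsim N^{4/5}$. The condition stated in \cite{EEF} is $T\ge N^{7/5}$, and the argument there requires $T\ge N^{14/5}$ (Remark \ref{R1}).

Several ingredients come from earlier work. Deconvolving the error of the estimated random effects is the idea of \cite{CGS}. That sufficiently small Gaussian errors do not affect the rate of density estimation goes back to Fan \cite{Fan92}; see \cite{EG,DM} for later work on vanishing noise. Our lower bound follows the usual scheme for deconvolution \cite{Fan91,Tsybakov}. The main new step is Proposition \ref{Pdrift}, which estimates the time average of $a$ along an individual path with squared error $N^{o(1)}/(NT)$. Its recursion is a variant of the decorrelation method of Deshpande, Mackey, Syrgkanis and Taddy \cite{DMST}. The random effects create a bias of the kind found by Nickell \cite{Nickell} in dynamic panels. We remove it by using later observations, in the spirit of \cite{AB}, and iterating.

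Section \ref{S2} fixes the assumptions. Section \ref{S3} states the main theorem and proves it in three subsections. Section \ref{S4} discusses the Langevin equation, and Section \ref{S5} concludes. Three lemmas on the paths are proved in the appendix.

\section{Model and notation}\label{S2}

Let $W^{H,i}$ be independent fBms with index $H\in[1/2,1)$, and let $\phi_i$ be i.i.d.\ with density $f$, independent of the noises. We observe
\begin{equation}\label{model}
dX^i(t)=\big(a(X^i(t))+\phi_ib(t)\big)dt+\sigma(t)dW^{H,i}(t),\quad X^i(0)=x_0,
\end{equation}
for $t\le T$ and $i=1,\dots,N$. The continuous functions $b,\sigma$ are known. A continuously observed path determines $H$, so we treat $H$ as known too. For a generic subject we drop the index $i$ and write $\F_t$ for the $\sigma$-field generated by $\phi$ and $W^H(s)$, $s\le t$. We shall refer to three assumptions.
\begin{itemize}
\item[{\bf A}$_1$:] $0<c_0\le b(t)/\sigma(t)\le c_1$ for all $t\ge0$.
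\item[{\bf A}$_2$:] $\E\int_0^\infty a^2(X(t))\sigma^{-2}(t)dt\le c_2<\infty$.
\item[{\bf A}$_3$:] $b$ and $\sigma$ are Lipschitz on $\R_+$, and $0<\inf\sigma\le\sup\sigma<\infty$.
\end{itemize}
Up to a sign convention, {\bf A}$_1$ is the first assumption of \cite{EEF}. Assumption {\bf A}$_2$ is slightly weaker than the negligibility condition used in the proofs there. We need it only in Corollary \ref{Cold}.

Fix $A,\kappa,\lambda>0$ and $r\ge\max(1,|x_0|)$. The drift class $\mathcal A$ consists of all $\kappa$-Lipschitz functions $a$ such that
\begin{equation}\label{class}
\operatorname{sgn}(x)\,a(x)\le-A\norm b_\infty-\lambda\quad\text{for }|x|\ge r,\qquad\int_{-1}^1a(x)dx=0 .
\end{equation}
Some centering is unavoidable: for constant $b$, the pairs $(a,\phi)$ and $(a+cb,\phi-c)$ give the same paths. Every $a\in\mathcal A$ satisfies $|a(x)|\le\kappa(1+|x|)$.

We write $\norm\cdot$ for the $L^2$-norm. Let $\beta_0$ be the largest integer strictly below $\beta>0$. The Nikol'ski class $\mathcal N(\beta,L)$ consists of the densities with
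$\norm{f^{(\beta_0)}(\cdot+t)-f^{(\beta_0)}}\le L|t|^{\beta-\beta_0}$ for all $t$. Its members supported in $[-A,A]$ form $\mathcal N_A(\beta,L)$. The $N(0,\varepsilon^2)$ density is $\varphi_\varepsilon$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, never depend on $N,T,a,f$. A quantity is \emph{negligible} if it is $O(N^{-C})$ for every $C$, with the same uniformity.

Put $\alpha=H-1/2$ and $k_H(t,s)=s^{-\alpha}(t-s)^{-\alpha}\one_{0<s<t}$, so that $\int k_H(t,s)ds=\mathrm B_Ht^{1-2\alpha}$ with $\mathrm B_H>0$. We use the following results of \cite{NVV}. There is a standard Brownian motion $B$, with the same filtration as $W^H$, such that
\begin{gather}
M(t):=\int_0^tk_H(t,s)dW^H(s)=c_H\int_0^ts^{-\alpha}dB(s),\qquad \E\,M(t)W^H(s)=c_H's\quad(s\le t),\label{mart}\\
W^H(t)=\int_0^tK_H(t,s)dB(s),\qquad K_H(t,s)=c_H''s^{-\alpha}\int_s^tu^\alpha(u-s)^{\alpha-1}du .\label{volt}
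\end{gather}
The three constants are positive, and $K_{1/2}=1$.

\section{Main results}\label{S3}

Set
$$\Phi(N,T)=\Big[T^{2-2H}\log\big(1+N^{2/(2\beta+1)}T^{2H-2}\big)\Big]^{-\beta}.$$

\begin{theorem}\label{main}
Assume {\bf A}$_1$ and {\bf A}$_3$, and let $\beta>0$ and $\tau\in(0,1]$. The following hold for all sufficiently large $N$ and all $T\ge N^\tau$.
\begin{itemize}
\item[\rm(i)] There is an estimator $\widehat f$, whose construction uses only $b,\sigma,H,\beta,\tau$, such that
$$\sup_{a\in\mathcal A}\ \sup_{f\in\mathcal N_A(\beta,L)}\E\norm{\widehat f-f}^2\lesssim\Phi(N,T).$$
\item[\rm(ii)] Suppose that $b/\sigma$ is constant and $L\ge L_0(\beta,A)$. For every Lipschitz function $a$,
$$\inf_{\widetilde f}\ \sup_{f\in\mathcal N_A(\beta,L)}\E\norm{\widetilde f-f}^2\gtrsim\Phi(N,T),$$
where the estimators $\widetilde f$ may depend on $a$.
\end{itemize}
\end{theorem}

With $x=N^{2/(2\beta+1)}T^{2H-2}$ we have $\Phi=N^{-2\beta/(2\beta+1)}(x/\log(1+x))^\beta$. Hence
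\begin{equation}\label{thr}
\Phi(N,T)\lesssim N^{-2\beta/(2\beta+1)}\quad\text{if and only if}\quad T\gtrsim N^{1/((2\beta+1)(1-H))}.
\end{equation}
If $T$ is a smaller power of $N$, then $\Phi\asymp(T^{2-2H}\log N)^{-\beta}$.

Both bounds involve the frequency $m=m_\varepsilon>0$ defined by
\begin{equation}\label{m}
m^{2\beta+1}e^{\varepsilon^2m^2}=N.
\end{equation}
The number $y=\varepsilon^2m^2$ solves $ye^{2y/(2\beta+1)}=\varepsilon^2N^{2/(2\beta+1)}$, so $y\asymp\log(1+\varepsilon^2N^{2/(2\beta+1)})$. Thus
\begin{equation}\label{mrate}
m_\varepsilon^{-2\beta}\asymp\Phi(N,T)\quad\text{whenever }\varepsilon\asymp T^{H-1}.
\end{equation}

\subsection{Deconvolution estimators}

For a deterministic weight $w$, write $R(w,X)=\int w(t)a(X(t))dt$. The estimator of $\phi$ in \cite{EEF} is $\int w_T\,dX$, where
$$w_T=\frac{b}{\sigma^2U_T}\one_{[0,T]},\qquad U_T=\int_0^T\frac{b^2}{\sigma^2}dt .$$
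By (\ref{model}),
\begin{equation}\label{Z}
\int w_T\,dX=R(w_T,X)+Z,\qquad Z=\phi+\frac1{U_T}\int_0^T\frac b\sigma\,dW^H .
\end{equation}
The increments of $W^H$ are nonnegatively correlated, so under {\bf A}$_1$ the last integral has variance between $c_0^2T^{2H}$ and $c_1^2T^{2H}$. Hence $Z$ has density $f*\varphi_{\varepsilon_T}$, with a known $\varepsilon_T\asymp T^{H-1}$.

Given approximations $\widehat Z_1,\dots,\widehat Z_n$ of variables with density $f*\varphi_\varepsilon$, define
\begin{equation}\label{est}
\widehat f_m(x)=\frac1{2\pi}\int_{-m}^me^{-\mathrm iux+\varepsilon^2u^2/2}\ \frac1n\sum_{i=1}^ne^{\mathrm iu\widehat Z_i}\,du .
\end{equation}
Let $f_m$ be the orthogonal projection of $f$ on the functions with spectrum in $[-m,m]$.

\begin{proposition}\label{Prisk}
Let $(Z_i,\widehat Z_i,\chi_i)$, $i\le n$, be i.i.d.\ given a $\sigma$-field $\mathcal B$, with $\chi_i\in\{0,1\}$. Suppose that $(Z_1,\chi_1)$ is independent of $\mathcal B$, that $Z_1$ has density $f*\varphi_\varepsilon$, and that
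$$\P(\chi_1=0)\le\eta,\qquad\E[\chi_1(\widehat Z_1-Z_1)^2]\le\delta^2 .$$
Then
$$\E\norm{\widehat f_m-f}^2\le\norm{f_m-f}^2+Ce^{\varepsilon^2m^2}\Big(\frac mn+m\eta^2+\norm f\,m^{5/2}\delta^2\Big).$$
\end{proposition}

\begin{proof}
Let $d(u)=\E[e^{\mathrm iu\widehat Z_1}-e^{\mathrm iuZ_1}\mid\mathcal B]$. Plancherel's identity and conditional independence give
$$\E\big[\norm{\widehat f_m-f}^2\mid\mathcal B\big]\le\norm{f_m-f}^2+e^{\varepsilon^2m^2}\Big(\frac m{\pi n}+\frac1{2\pi}\int_{-m}^m|d|^2\Big).$$
By duality, $\frac1{2\pi}\int_{-m}^m|d|^2$ is the supremum of $|\E[g(\widehat Z_1)-g(Z_1)\mid\mathcal B]|^2$ over all $g$ with $\norm g=1$ and spectrum in $[-m,m]$. Such a function satisfies $\norm g_\infty\le m^{1/2}$, $\norm{g'}\le m$ and $\norm{g'}_\infty\le m^{3/2}$.

Let $g^*$ be the uncentered Hardy--Littlewood maximal function of $g'$, so that $|g(y)-g(z)|\le|y-z|g^*(z)$. By the $L^2$ maximal inequality,
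$$\E\,g^*(Z_1)^2\le\norm{f*\varphi_\varepsilon}\,\norm{g^*}_\infty\norm{g^*}\le C\norm f\,m^{5/2}.$$
Splitting according to $\chi_1$ and applying the Cauchy--Schwarz inequality, we bound the supremum by
$8m\eta^2+C\norm fm^{5/2}\E[\chi_1(\widehat Z_1-Z_1)^2\mid\mathcal B]$. It remains to take expectations.
\end{proof}

For $f\in\mathcal N(\beta,L)$, Plancherel's identity and the defining inequality with $t=1/m$ give $\norm{f_{2m}-f_m}^2\lesssim m^{-2\beta}$. Hence $\norm{f-f_m}^2\lesssim m^{-2\beta}$ and $\norm f\lesssim1$. If $n\asymp N$, $\varepsilon\asymp T^{H-1}$ and $m=m_\varepsilon$, the proposition and (\ref{m})--(\ref{mrate}) yield
\begin{equation}\label{risk}
\E\norm{\widehat f_m-f}^2\lesssim\Phi(N,T)\big(1+N\eta^2+Nm^{3/2}\delta^2\big).
\end{equation}
This already covers the two situations considered in \cite{EEF}, with no condition on the support of $f$.

\begin{corollary}\label{Cold}
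Assume that (\ref{model}) has a unique solution, that {\bf A}$_1$ holds, and that $f\in\mathcal N(\beta,L)$. An estimator of the form (\ref{est}) has risk $\lesssim\Phi(N,T)$ in each of the following cases:
\begin{itemize}
\item[\rm(i)] $a$ is known;
\item[\rm(ii)] $a$ is unknown, {\bf A}$_2$ holds and $T\ge N^{(2\beta+5/2)/(2\beta+1)}$.
\end{itemize}
\end{corollary}

\begin{proof}
Take $\eta=0$. In case (i) the $Z_i$ are observed, so $\delta=0$. In case (ii) take $\widehat Z_i=\int w_TdX^i$. The Cauchy--Schwarz inequality gives $\delta^2\le c_2/U_T\lesssim1/T$, and $m\le N^{1/(2\beta+1)}$. Now apply (\ref{risk}).
\end{proof}

\subsection{Drift-corrected estimators}\label{S32}

We now assume {\bf A}$_1$, {\bf A}$_3$, $a\in\mathcal A$ and $|\phi|\le A$, and estimate the term $R$ in (\ref{Z}). In view of (\ref{thr}), we may discard the observations after time $N^{1/(1-H)}$. So we suppose that $N^\tau\le T\le N^{1/(1-H)}$ and that $N$ is large. Put
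$$\Lambda=\big\lceil e^{\sqrt{\log N}}\big\rceil,\qquad\rho=\Lambda^{-6},\qquad\gamma=(3H-1)/2 .$$
Then $2\alpha<\gamma<H$ and $\gamma\ge1/4$. We write $u\prec v$ for $u\le\Lambda^Cv$. Every fixed power of $\Lambda$ is $N^{o(1)}$, while $\exp(-\Lambda^c)$ is negligible.

Let $I_j=[j\rho,(j+1)\rho)$ and $J_j=I_{j-1}\cup I_j\cup I_{j+1}$. Only the intervals $J_j$ with $|j|\le\Lambda/\rho+1$ will be used, and their number is $\prec1$. Divide every $I_j$ into $\lceil NT\rceil$ equal half-open intervals, called \emph{fine cells}. A path is \emph{regular} if, on $[0,T]$,
\begin{itemize}
\item[(R1)] $|X(t)|\le\Lambda$, and $|X(t)-X(s)|\le\Lambda|t-s|^{1/4}$ whenever $|t-s|\le1$;
\item[(R2)] every closed time interval of length $\Lambda$ contains a point where $|X|\le r$;
\item[(R3)] $\int_u^{u+1}\one_F(X(t))dt\le\Lambda|F|$ for all integers $u$ and all fine cells $F$.
\end{itemize}
By Lemma \ref{Lreg}, a path is irregular with negligible probability.

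\paragraph{A linear regression.}
For a function $h$ that is H\"older of order greater than $\alpha$, let
$$\D h(t)=c_H^{-1}t^\alpha\frac d{dt}\int_0^tk_H(t,s)h(s)ds .$$
Marchaud's form of the fractional derivative \cite[\S13]{SKM} gives
\begin{equation}\label{march}
c_H\D h(t)=(1-2\alpha)\mathrm B_H\,t^{-\alpha}h(t)+\alpha\int_0^t\Big(\frac ts\Big)^\alpha\frac{h(t)-h(s)}{(t-s)^{1+\alpha}}ds .
\end{equation}
For $H=1/2$, $\D$ is the identity. Let $\mathbb H$ be the Hilbert space of locally absolutely continuous functions with
$\norm g_{\mathbb H}^2=g(0)^2+\int g'(x)^2(1+x^2)^{-1}dx<\infty$. Then $\norm a_{\mathbb H}\lesssim1$ and
\begin{equation}\label{sob}
|g(x)-g(y)|\le\norm g_{\mathbb H}(1+|x|+|y|)|x-y|^{1/2}.
\end{equation}
We denote norms in $\mathbb H\oplus\R$ and $\mathbb H\oplus\R^n$ by $|\cdot|$. Define the observable adapted process $v_t\in\mathbb H\oplus\R$ by
$$\ip{v_t}{(g,z)}=\D\big[(g(X)+zb)/\sigma\big](t).$$
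Let $\Xi=1+\max_{u\le T}\Xi_u$, with $\Xi_u$ as in Lemma \ref{Lpath}. If $|(g,z)|\le1$, then by (\ref{sob}) the function $h=(g(X)+zb)/\sigma$ satisfies on $[0,T]$
$$|h|\lesssim\Xi^{3/2},\qquad|h(t)-h(s)|\lesssim\Xi^{3/2}\min(1,|t-s|^{\gamma/2}).$$
Since $\gamma/2>\alpha$, splitting the integral in (\ref{march}) at $t/2$ gives $|v_t|\lesssim\Xi^{3/2}(1+t^{-\alpha})$.

A \emph{window} is an interval $Q=[t_0,t_0+2]\subset[0,T]$ with $t_0$ an integer. We have $\int_Q|v_t|^2dt\lesssim\Xi^3$, so by Lemma \ref{Lpath},
\begin{equation}\label{trunc}
\E\Big[\int_Q|v_t|^2dt\ \one\Big\{\int_Q|v_t|^2dt>\Lambda\Big\}\Big]\quad\text{is negligible.}
\end{equation}
By (\ref{mart}), the process $Y(t)=c_H^{-1}\int_0^tu^\alpha\,d\big(\int_0^uk_H(u,s)\sigma(s)^{-1}dX(s)\big)$ satisfies
\begin{equation}\label{reg}
dY(t)=\ip{v_t}{(a,\phi)}dt+dB(t).
\end{equation}
The drift here is almost surely square integrable. All laws in the model are therefore dominated by the driftless one, and integrals against $Y$ can be defined without knowing $a$ or $f$.

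The next lemma says that time spent in an interval gives information on the variation of the drift there.

\begin{lemma}\label{Linfo}
Let $Q=[t_0,t_0+2]$ be a window, let $J=J_j$, and put
\begin{equation}\label{occ}
y=\int_{t_0+\Lambda^{-4}}^{t_0+2}\one_J(X(s))ds .
\end{equation}
Let $(g,z)$ be a bounded $\F_{t_0}$-measurable element of $\mathbb H\oplus\R$, and let $g_J$ be the average of $g$ over $J$. Then
$$\E\Big[\int_Q\ip{v_t}{(g,z)}^2dt\Bigm|\F_{t_0}\Big]\ge\frac c\rho\Big(\E[y\mid\F_{t_0}]-2e^{-\Lambda^2/2}\Big)\int_J(g-g_J)^2 .$$
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{abel}
\int_Qh^2\lesssim\int_Q(\D h)^2\qquad\text{if $h=0$ on $[0,t_0]$.}
\end{equation}
We may suppose $\alpha>0$. Abel's inversion formula gives
$$h(s)=C\int_{t_0}^s(s/t)^\alpha(s-t)^{\alpha-1}\D h(t)dt .$$
If $t_0\ge1$, then $s/t\le3$ and Young's inequality applies. If $t_0=0$, substitute $t=su$ and use Minkowski's inequality, noting that $\int_0^1u^{-\alpha-1/2}(1-u)^{\alpha-1}du<\infty$.

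Let $X'$ be a conditionally independent copy of $X$ given $\F_{t_0}$, and put $h=(g(X)-g(X'))/\sigma$. This function vanishes on $[0,t_0]$, and
$$\E[(\D h(t))^2\mid\F_{t_0}]=2\Var(\ip{v_t}{(g,z)}\mid\F_{t_0}),\qquad
\E[h(s)^2\mid\F_{t_0}]=\frac{2\Var(g(X(s))\mid\F_{t_0})}{\sigma^2(s)}.$$
By (\ref{abel}), the left side of the claimed inequality is at least $c\int_Q\Var(g(X(s))\mid\F_{t_0})ds$. Since $|J|=3\rho\le\Lambda^{-5}$, Lemma \ref{Lcond}(b) applies for every $s\ge t_0+\Lambda^{-4}$. Integrating it over $s$ completes the proof.
\end{proof}

\paragraph{The recursion.}
Take $n\le N$ subjects observed up to a time $S\le T$, an interval $J=J_j$, and a deterministic $\psi\in L^2(J)$ with $\int\psi=0$. We aim at $\int\psi a$. We work in $\mathbb H\oplus\R^n$, where $v_t^i$ acts on $(g,z_1,\dots,z_n)$ through $(g,z_i)$. Let $\mathbf a=(a,\phi_1,\dots,\phi_n)$, and let $\bar\psi$ be the vector representing $(g,z_1,\dots,z_n)\mapsto\int\psi g$.

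Consider first the windows $Q\subset[0,S]$ with $t_0$ even. Number the pairs $(i,Q)$ by $l=1,2,\dots$, subject after subject and in time order within each subject. For the $l$-th pair, let $y_l$ be (\ref{occ}) and put
$$\bar v_t=v^i_t\,\one\Big\{\int_{t_0}^t|v_s^i|^2ds\le\Lambda\Big\},\qquad G_l=\frac1\Lambda\int_Q\bar v_t\otimes\bar v_t\,dt .$$
The operator $G_l$ is nonnegative with trace at most one. Starting from $\Gamma_0=0$ and $\Sigma_0=0$, set
\begin{equation}\label{rec}
\Gamma_l=\Gamma_{l-1}-G_l\Gamma_{l-1}+y_l\bar\psi,\qquad
\Sigma_l=\Sigma_{l-1}+\frac1\Lambda\int_Q\ip{\bar v_t}{\Gamma_{l-1}}dY^i(t).
\end{equation}
Make a separate run with the odd windows. Let $\Gamma$ and $\Sigma$ be the sums of the final values of the two runs, and let $O$ be the sum of all the $y_l$ in both. The statistics $\Gamma,\Sigma$ are linear in $\psi$, and $O$ does not depend on $\psi$.

\begin{lemma}\label{Lrec}
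The remainder $\mathcal M=\Sigma+\ip\Gamma{\mathbf a}-O\int\psi a$ satisfies
$$\E\,\frac{|\Gamma|^2+\mathcal M^2}{1+O}\lesssim\norm\psi^2\log N .$$
\end{lemma}

\begin{proof}
It suffices to treat one run, with $\norm\psi=1$. By (\ref{sob}),
\begin{equation}\label{psi}
\Big(\int\psi g\Big)^2\le\int_J(g-g_J)^2\le C\Lambda^2\rho^2\norm g_{\mathbb H}^2\le\norm g_{\mathbb H}^2 .
\end{equation}
So $|\bar\psi|\le1$, and $|\Gamma_l|\le O\le NT$. By (\ref{rec}), $\sum_lG_l\Gamma_{l-1}=O\bar\psi-\Gamma$. Together with (\ref{reg}) this gives
$$\mathcal M=\frac1\Lambda\sum_l\int_Q\ip{\bar v_t}{\Gamma_{l-1}}dB^i(t).$$
The vector $\Gamma_{l-1}$ depends only on earlier subjects and on $X^i$ up to time $t_0$. The summands are thus martingale differences, and
$$\E\mathcal M^2=\Lambda^{-1}\sum_l\E e_l,\qquad e_l:=\ip{G_l\Gamma_{l-1}}{\Gamma_{l-1}} .$$

Fix $x\ge1$ and replace $y_l$ in the recursion by $y_l'=y_l\one\{\sum_{l'<l}y_{l'}\le x\}$. The preceding statements remain true for this stopped recursion. It coincides with the original one on $\{O\le x\}$, and $\sum_ly'_l\le x+2$. We use the same letters for its variables.

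Condition on the earlier subjects, and apply Lemma \ref{Linfo}, (\ref{trunc}) and (\ref{psi}). Since $c/(\Lambda\rho)\ge4$ and $|\Gamma_{l-1}|\le NT$, we get
\begin{equation}\label{dom}
\E e_l\ge4\,\E\big[y'_l\ip{\bar\psi}{\Gamma_{l-1}}^2\big]-\epsilon_N,
\end{equation}
with $\epsilon_N$ negligible. On the other hand, $0\le G_l\le I$ implies
$$|\Gamma_{l-1}-G_l\Gamma_{l-1}|^2\le|\Gamma_{l-1}|^2-e_l,\qquad2y'_l|G_l\Gamma_{l-1}|\le e_l/2+2y_l'^2 .$$
As $0\le y'_l\le2$, it follows that
\begin{align*}
|\Gamma_l|^2&\le|\Gamma_{l-1}|^2-e_l/2+2y'_l\ip{\bar\psi}{\Gamma_{l-1}}+3y_l'^2\\
&\le|\Gamma_{l-1}|^2-e_l/2+y'_l\ip{\bar\psi}{\Gamma_{l-1}}^2+7y'_l .
\end{align*}
Sum over the at most $NT$ steps and use (\ref{dom}). This gives $\E|\Gamma|^2+\frac14\sum_l\E e_l\le7(x+2)+1$.

For the original recursion we conclude that $\E[(|\Gamma|^2+\mathcal M^2)\one_{O\le x}]\lesssim x$. The lemma follows by splitting the range of $O$ into $[0,1]$ and $O(\log N)$ dyadic intervals.
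\end{proof}

\paragraph{Estimation of the drift term.}
Lemma \ref{Lrec} alone is not enough, because $\ip\Gamma{\mathbf a}$ contains $n$ unknown random effects. We substitute preliminary estimators for them and iterate. Each iteration will divide the resulting squared error by almost $T$.

Let $k_*=\lceil1/\tau\rceil+1$, and form $k_*+1$ disjoint batches of $n=\lfloor N/(k_*+1)\rfloor$ subjects. Fix $q>2$ with $c_0(q/2)^{1-2\alpha}\ge2c_1$, and put $S_k=Tq^{-k}$. A \emph{weight of level $k$} is a deterministic function $w$ supported in $[0,S_k/2]$ with $\norm w^2\lesssim1/T$. Such a weight has $\norm w_1\lesssim1$, so $|R(w,X)|\le\Lambda^2$ on regular paths.

\begin{proposition}\label{Pdrift}
Let $0\le k\le k_*$ and let $w$ be a weight of level $k$. There are a statistic $\widehat R_k(w,X)\in[-\Lambda^2,\Lambda^2]$, computed from a path $X$ and the first $k$ batches, and a nonrandom set $\mathcal T_k$ of regular paths with the following property. If $X$ solves (\ref{model}) and is independent of these batches, then
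$$\P(X\notin\mathcal T_k)\prec\frac1N,\qquad
\E\Big[\big(\widehat R_k(w,X)-R(w,X)\big)^2\one_{X\in\mathcal T_k}\Big]\prec\frac1{NT}+\frac1{T^k}.$$
The set $\mathcal T_k$ may depend on $a$ and $f$, but the statistic does not.
\end{proposition}

\begin{proof}
For $k=0$, take $\widehat R_0=0$ and let $\mathcal T_0$ be the set of regular paths. Let $k\ge1$, assume the result for $k-1$, and write $S=S_k$ and $S'=S_{k-1}/2=qS/2$. The index $i$ runs over batch $k$.

\emph{Step 1: preliminary estimators of the random effects.}
Let $h=k_H(S',\cdot)-k_H(S,\cdot)$. By the choice of $q$,
$$\int\frac{hb}\sigma\ge\mathrm B_H\big(c_0S'^{\,1-2\alpha}-c_1S^{1-2\alpha}\big)\gtrsim T^{1-2\alpha},\qquad\norm h^2\lesssim T^{1-4\alpha}.$$
Hence $\bar w=h/(\sigma\int hb/\sigma)$ is a weight of level $k-1$, and $\int\bar wb=1$. Define
$$\bar\phi_i=\int\bar w\,dX^i-\widehat R_{k-1}(\bar w,X^i)=\phi_i+\zeta_i+\Delta_i,$$
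where
$$\zeta_i=\frac{M^i(S')-M^i(S)}{\int hb/\sigma},\qquad\Delta_i=R(\bar w,X^i)-\widehat R_{k-1}(\bar w,X^i).$$
By (\ref{mart}), the $\zeta_i$ are independent and centered, with bounded variance. They are also independent of the paths of batch $k$ up to time $S$.

Let $d(X^i)=\E[\Delta_i^2\mid X^i]$. The variables $d(X^i)\one\{X^i\text{ regular}\}$ are i.i.d.\ with values in $[0,4\Lambda^4]$. By the induction hypothesis, their mean $\bar d$ satisfies $\bar d\prec N^{-1}+T^{1-k}$. By Chernoff's bound, their sum exceeds $D:=2n\bar d+4\Lambda^5$ with probability at most $e^{-\Lambda}$. So the event
$$\Omega_1=\Big\{\sum_id(X^i)\le D\Big\},\qquad\text{where }1\le D\prec1+NT^{1-k},$$
has a complement of negligible probability.

\emph{Step 2: local functionals of $a$.}
Let $\psi$ be supported in $J_j$, constant on fine cells, and of integral zero. Run (\ref{rec}) on batch $k$ up to time $S$. Write $O_j$ for $O$, and $\Gamma=(\Gamma^{(0)},\Gamma^{(1)},\dots,\Gamma^{(n)})$. Put
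$$\widehat a_j(\psi)=\frac1{O_j}\Big(\Sigma+\sum_i\Gamma^{(i)}\bar\phi_i\Big),$$
with the value $0$ if $O_j=0$. This is a random linear form on a finite-dimensional space, so it can later be evaluated at a random $\psi$. We have
$$O_j\Big(\widehat a_j(\psi)-\int\psi a\Big)=\mathcal M-\ip{\Gamma^{(0)}}a_{\mathbb H}+\sum_i\Gamma^{(i)}\zeta_i+\sum_i\Gamma^{(i)}\Delta_i .$$
The second term is $\lesssim|\Gamma|$ in absolute value. Given batch $k$ up to time $S$, the third has second moment $\lesssim|\Gamma|^2$. Given the whole of batch $k$, the fourth has second moment at most $|\Gamma|^2\sum_id(X^i)$. We use the event $\Omega_1$ for the fourth term only. Lemma \ref{Lrec} then gives
\begin{equation}\label{local}
\E\Big[\frac{O_j^2}{1+O_j}\Big(\widehat a_j(\psi)-\int\psi a\Big)^2\one_{\Omega_1}\Big]\prec D\norm\psi^2 .
\end{equation}
The intervals of integration in (\ref{occ}), over both runs, cover $[\Lambda^{-4},S-1]$. Therefore
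\begin{equation}\label{count}
O_j\ge\sum_it_j(X^i),\qquad t_j(X):=\int_{\Lambda^{-4}}^{S-1}\one_{J_j}(X(t))dt .
\end{equation}

\emph{Step 3: decomposition of $R(w,X)$.}
If $\sup_{[0,T]}|X|>\Lambda$, set $\widehat R_k=0$. Otherwise let
$$p=\sum_F\frac{\one_F}{|F|}\int w(t)\one_F(X(t))dt-\frac12\one_{[-1,1)}\int w(t)dt,$$
where $F$ runs over the fine cells. Then $\int p=0$. By the centering in (\ref{class}) and the Lipschitz property,
\begin{equation}\label{disc}
\Big|R(w,X)-\int pa\Big|\lesssim\frac1{NT}.
\end{equation}
Put $P_j=\int_{j\rho}^\infty p$ and
$$\psi_j=p\one_{I_j}-\rho^{-1}P_j\one_{I_j}+\rho^{-1}P_{j+1}\one_{I_{j+1}} .$$
Each $\psi_j$ is of the kind considered in Step 2. It vanishes unless $|j|\le\Lambda/\rho+1$, and $\sum_j\psi_j=p$ by telescoping. We define $\widehat R_k(w,X)$ as the point of $[-\Lambda^2,\Lambda^2]$ closest to $\sum_j\widehat a_j(\psi_j)$.

Call $j$ \emph{central} if $|j|\rho\le r+3/2$. We claim that for regular $X$,
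\begin{equation}\label{size}
\norm{\psi_j}^2\prec1\quad(j\text{ central}),\qquad\norm{\psi_j}^2\prec t_j(X)/T\quad(j\text{ not central}),
\end{equation}
and that in the second case $\psi_j\ne0$ implies $t_j(X)\ge\Lambda^{-28}$.

Suppose $j\rho>r+3/2$. Let $\nu$ be the number of integers $u\in[0,S/2]$ such that $X$ visits $[j\rho,\infty)$ during $[u,u+1]$. Up to time $S/2$, the path spends time at most $\nu$ in $[j\rho,\infty)$. By (R3), it spends time at most $\Lambda|F|\nu$ in each fine cell $F\subset I_j$. The Cauchy--Schwarz inequality gives
$$\max(P_j^2,P_{j+1}^2)\le\nu\norm w^2,\qquad
\int_{I_j}p^2\le\sum_{F\subset I_j}\Lambda\nu\int w^2\one_F(X)dt\le\Lambda\nu\norm w^2 .$$
Hence $\norm{\psi_j}^2\prec\nu/T$.

For each of the $\nu$ integers $u$, (R2) and continuity provide a time $t\in[u,u+1+\Lambda]$ with $X(t)=j\rho$. By (R1) and $|x_0|\le r$, we have $t\ge\Lambda^{-4}$. Again by (R1), the path then stays in $J_j$ for a duration $(\rho/\Lambda)^4=\Lambda^{-28}$. This stay lies in $[u,u+2+\Lambda]$ and ends before $S-1$. Any time belongs to at most $\Lambda+3$ of the intervals $[u,u+2+\Lambda]$, so $\nu\prec t_j(X)$. Moreover $t_j(X)\ge\Lambda^{-28}$ if $\nu\ge1$.

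For $j\rho<-r-3/2$, argue in the same way with the half-line $(-\infty,(j+1)\rho]$, using $P_j=-\int_{-\infty}^{j\rho}p$. For central $j$, use the same Cauchy--Schwarz bounds with $T$ in place of $\nu$, together with $|\int w|\lesssim1$. The claim is proved.

\emph{Step 4: comparison of the path with the batch.}
For central $j$, put $x_j=T$. For the other indices, choose a quantile $x_j\ge0$ such that
$$\P(t_j(X)>x_j)\le\Lambda/n\le\P(t_j(X)\ge x_j).$$
Let $\mathcal T_k$ be the set of regular paths with $t_j\le x_j$ for all $j$. Then $\P(X\notin\mathcal T_k)\prec1/N$.

Put $\mu_j=\E\min(t_j(X),x_j)$. For central $j$, Lemma \ref{Lcond}(c) gives $\mu_j\gtrsim\rho T$. Together with the choice of $x_j$ and (\ref{size}), this shows that for every $j$,
\begin{equation}\label{mu}
n\mu_j\ge\Lambda x_j,\qquad\E\big[\norm{\psi_j}^2\one_{X\in\mathcal T_k}\big]\prec\mu_j/T .
\end{equation}
If $x_j<\Lambda^{-28}$, then $\psi_j=0$ on $\mathcal T_k$, and we ignore this index. For the remaining ones, apply Chernoff's bound to $\sum_i\min(t_j(X^i),x_j)$. By (\ref{count}) and (\ref{mu}),
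$$\P(O_j<n\mu_j/2)\le e^{-n\mu_j/(8x_j)}\le e^{-\Lambda/8}.$$
Let $\Omega_2$ be the event that $O_j\ge n\mu_j/2$ for all of them. On $\Omega_2$ we have $O_j\ge\Lambda^{-28}$, and hence $(1+O_j)/O_j^2\prec1/(n\mu_j)$. Condition on $X$, apply (\ref{local}), and then use (\ref{mu}):
$$\E\Big[\Big(\widehat a_j(\psi_j)-\int\psi_ja\Big)^2\one_{X\in\mathcal T_k}\one_{\Omega_1\cap\Omega_2}\Big]\prec\frac D{n\mu_j}\cdot\frac{\mu_j}T\prec\frac1{NT}+\frac1{T^k}.$$
There are $\prec1$ indices, so the sum over $j$ obeys the same bound. Projection on $[-\Lambda^2,\Lambda^2]$ does not increase the error on regular paths. Outside $\Omega_1\cap\Omega_2$, an event of negligible probability, this error is at most $2\Lambda^2$. With (\ref{disc}), the induction is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Let $T'=S_{k_*}/2\asymp T$. Then $w_{T'}$ is a weight of level $k_*$. For the subjects of the last batch, put
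$$\widehat Z_i=\int w_{T'}\,dX^i-\widehat R_{k_*}(w_{T'},X^i).$$
Let $\widehat f$ be (\ref{est}) with $\varepsilon=\varepsilon_{T'}$ and $m=m_\varepsilon$. Apply Proposition \ref{Prisk} with $Z_i$ given by (\ref{Z}) at horizon $T'$, with $\chi_i=\one\{X^i\in\mathcal T_{k_*}\}$, and with $\mathcal B$ generated by the other batches.

Since $T^{k_*}\ge NT$, Proposition \ref{Pdrift} gives $\eta\prec1/N$ and $\delta^2\prec1/(NT)$. By (\ref{mrate}), $m\prec T^{1-H}\le T^{1/2}$. Therefore
$$N\eta^2+Nm^{3/2}\delta^2\prec N^{-1}+T^{-1/4}.$$
Because $T\ge N^\tau$, the left side tends to zero, and (\ref{risk}) gives the result.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Let $\theta=b/\sigma$. The path $X$ is a measurable function of $(\theta\phi t+W^H(t))_{t\le T}$. Put $\xi=M(T)/(\E M(T)^2)^{1/2}$. By (\ref{mart}), $\E\,\xi W^H(t)=\theta\varepsilon t$ for $t\le T$, with $\varepsilon\asymp T^{H-1}$. Hence
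$$\theta\phi t+W^H(t)=\theta t(\phi+\varepsilon\xi)+W^\perp(t),$$
where $W^\perp$ is independent of $(\phi,\xi)$ and its law does not involve $f$. The data can thus be simulated from $N$ independent variables with density $f*\varphi_\varepsilon$. It suffices to prove the bound for these observations.

Let $m=m_\varepsilon$. Both $m$ and $1/\varepsilon$ are at least a positive power of $N$. Fix a smooth density $f_0$ supported in $[-A,A]$ and positive inside, and choose $L_0$ with $f_0\in\mathcal N(\beta,L_0/2)$. Let $\chi$ be a smooth function equal to $1$ on $[-A/2,A/2]$ and supported in $[-3A/4,3A/4]$. Let $\Psi$ be Meyer's wavelet \cite{Meyer}. It is a real Schwartz function with orthonormal integer translates and spectrum in $\{2\le|u|\le9\}$. For integers $|j|\le mA/4$ and $\omega_j\in\{0,1\}$, put
$$\Psi_j(x)=\Psi(mx-j),\qquad h_j=\chi\Psi_j-f_0\int\chi\Psi_j,\qquad f_\omega=f_0+c_*m^{-\beta}\sum_j\omega_jh_j .$$
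Then $\int h_j=0$. Since $\int\Psi=0$ and $\Psi$ decays rapidly, $h_j-\Psi_j$ is negligible in every Schwartz seminorm, uniformly in $j$.

The function $g=\sum_j\omega_j\Psi_j$ satisfies $\norm g_\infty+\norm g\lesssim1$ and has spectrum in $[-9m,9m]$. Thus
$$\norm{g^{(\beta_0)}(\cdot+t)-g^{(\beta_0)}}\lesssim m^{\beta_0}\min(1,m|t|)\le m^\beta|t|^{\beta-\beta_0}.$$
For a small constant $c_*$ and large $N$, it follows that $f_\omega\ge f_0/2$ and $f_\omega\in\mathcal N_A(\beta,L)$. By orthogonality,
\begin{equation}\label{sep}
\norm{f_\omega-f_{\omega'}}^2\ge\tfrac12c_*^2m^{-2\beta-1}\sum_j|\omega_j-\omega_j'| .
\end{equation}

Suppose that $\omega$ and $\omega'$ differ only at $j$. The densities $f_\omega*\varphi_\varepsilon$ and $f_{\omega'}*\varphi_\varepsilon$ are bounded below on $[-A/2,A/2]$. Their squared Hellinger distance is therefore at most
$$Cc_*^2m^{-2\beta}\norm{h_j*\varphi_\varepsilon}^2+\int_{|x|>A/2}|h_j*\varphi_\varepsilon| .$$
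The last integral is negligible, because so are the mass of $|h_j|$ outside $[-A/3,A/3]$ and the mass of $\varphi_\varepsilon$ outside $[-A/6,A/6]$. Up to a negligible error, the first term is at most $Cc_*^2m^{-2\beta-1}e^{-\varepsilon^2m^2}=Cc_*^2/N$.

For small $c_*$, the squared Hellinger distance between the two $N$-fold products is thus at most $1$. By Assouad's lemma \cite[Theorem 2.12]{Tsybakov}, every estimator of $\omega$ then has maximal expected Hamming loss at least a constant times the dimension of $\omega$, which is of order $m$. By (\ref{sep}) and (\ref{mrate}), the minimax risk is $\gtrsim m^{-2\beta}\asymp\Phi(N,T)$.
\end{proof}

\begin{remark}\label{R1}
In the proof of \cite[Proposition 3.1]{EEF}, the variance $\varepsilon_T^2$ is bounded by a multiple of $T^{H-2}$, whereas its order is $T^{2H-2}$. After this correction, the argument given there requires
$T\ge N^{(2\beta+3)/((2\beta+1)(2-2H))}$. The exponent in (\ref{thr}) is smaller by the factor $\beta+3/2$. It is also smaller than the printed exponent $(2\beta+3)/(2\beta+1)$ when $(2\beta+3)(1-H)>1$. When $(2\beta+3)(1-H)<1$, Theorem \ref{main}(ii) with $a=0$ shows that the printed condition is not sufficient for any estimator.
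\end{remark}

\section{The Langevin example}\label{S4}

Take $b=\sigma=1$ and
$$dX^i(t)=\big(-\lambda_0X^i(t)+g(X^i(t))+\phi_i\big)dt+dW^{H,i}(t),\qquad|\phi_i|\le A .$$
Here $\lambda_0>0$, and $g$ is bounded and Lipschitz with $\int_{-1}^1g=0$. Both are unknown. The drift belongs to $\mathcal A$ with $\lambda=1$ and any $r\ge\max\{1,|x_0|,(A+1+\norm g_\infty)/\lambda_0\}$. Potentials with several wells are allowed, and $g=0$ gives the equation simulated in \cite[Section 4]{EEF}.

The uncorrected estimator of $\phi_i$ is
$$\int w_T\,dX^i=\frac{X^i(T)-x_0}T .$$
By Lemma \ref{Lpath} it tends to $0$ in $L^2$, so it is inconsistent. By (\ref{Z}), $R(w_T,X^i)\to-\phi_i$, so the drift term is not negligible. (The verification of the weakened assumption {\bf A}$_2'$ in \cite[Section 4]{EEF} omits a factor $T$ in Jensen's inequality. The simulations there have $\lambda_0T\le0.3$, where mean reversion is still weak.) The corrected estimator, in contrast, has risk $\lesssim\Phi(N,T)$ by Theorem \ref{main}(i). By part (ii), knowing $\lambda_0$ and $g$ would not improve this order.

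\section{Concluding remarks}\label{S5}

An unknown Lipschitz confining drift does not slow down the estimation of the random effects density at any polynomial horizon. For constant $b/\sigma$ the minimax risk has the exact order $\Phi(N,T)$, and (\ref{thr}) is necessary and sufficient for the rate of direct observation. The upper bound holds for all time-dependent $b,\sigma$ satisfying {\bf A}$_1$ and {\bf A}$_3$, and it includes Brownian noise.

The construction is designed for asymptotics. It uses $\beta$, and its tuning is too conservative for moderate samples, so we report no simulations. We have not treated horizons $T=N^{o(1)}$ or unbounded random effects when the drift is unknown and not negligible. The case $H<1/2$ also remains open: there $\D$ is a fractional integral and (\ref{abel}) fails.

\appendix
\refstepcounter{section}
\section*{Appendix A.}

The assumptions and notation are those of Subsection \ref{S32}.

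\begin{lemma}\label{Lpath}
Let $t^-=\sup\{s\le t:|X(s)|\le r\}$. For every integer $u\ge0$ there is a random variable $\Xi_u$ such that, for $s,t\in[u,u+2]$,
$$|X(t)|\le\Xi_u,\qquad t-t^-\le\Xi_u,\qquad|X(t)-X(s)|\le\Xi_u|t-s|^\gamma .$$
Uniformly in $u$, we have $\P(\Xi_u>x)\le C\exp(-x^c)$.
\end{lemma}

\begin{proof}
The Gaussian process $V(t)=\int_0^t\sigma\,dW^H$ satisfies $\E(V(t)-V(s))^2\lesssim|t-s|^{2H}$. By Kolmogorov's criterion and rescaling, its $\gamma$-H\"older seminorm on an interval of length $\ell$ has mean $\lesssim\ell^{H-\gamma}$. Put $\gamma'=(1+H)/2$ and
$$\Theta_u=\sup_{t\in[u,u+2],\ s\ge0,\ s\ne t}\frac{|V(t)-V(s)|}{|t-s|^\gamma+|t-s|^{\gamma'}} .$$
Splitting into $|t-s|\le1$ and $2^{j-1}<|t-s|\le2^j$ gives $\E\Theta_u\lesssim\sum_{j\ge0}2^{j(H-\gamma')}<\infty$. The ratios have bounded variances, so Borell's inequality yields $\P(\Theta_u>x)\le Ce^{-cx^2}$.

If $|X(t)|>r$, then $|X(t^-)|=r$, and $X$ stays on one side of $[-r,r]$ during $(t^-,t]$. By (\ref{class}),
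$$0\le|X(t)|-r\le-\lambda(t-t^-)+\Theta_u\big(1+2(t-t^-)^{\gamma'}\big).$$
So $t-t^-$ and $|X(t)|$ are both $\lesssim(1+\Theta_u)^{1/(1-\gamma')}$. By (\ref{model}) and $|a(x)|\le\kappa(1+|x|)$, the same bound holds for the H\"older seminorm of $X$ on $[u,u+2]$.
\end{proof}

\begin{lemma}\label{Lcond}
Let $0\le t<s$, let $d=\min(s-t,1)$, and let $J$ be an interval.
\begin{itemize}
\item[\rm(a)] $\P(X(s)\in J\mid\F_t)\lesssim|J|d^{-H}$.
\item[\rm(b)] If $|J|\le d^H/\Lambda$ and $g$ is a bounded $\F_t$-measurable element of $\mathbb H$, then
$$\Var(g(X(s))\mid\F_t)\ge\frac c{|J|}\Big(\P(X(s)\in J\mid\F_t)-e^{-\Lambda^2/2}\Big)\int_J(g-g_J)^2 .$$
\item[\rm(c)] If $s\ge1$ and $J\subset[-r-2,r+2]$, then $\P(X(s)\in J)\gtrsim|J|$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\zeta=(B(s)-B(s-d))/\sqrt d$ and $e(u)=\E\,\zeta W^H(u)$ for $u\le s$. By (\ref{volt}), $e$ is continuous and nondecreasing, and it vanishes on $[0,s-d]$. We have $e(s)\gtrsim d^H$ because $K_H(s,u)\gtrsim(s-u)^\alpha$. Also $e(s)=\E\,\zeta(W^H(s)-W^H(s-d))\le d^H$.

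Let $\mathcal G$ be generated by $\phi$ and the process $W^\circ=W^H-\zeta e$ on $[0,s]$. Then $\F_t\subset\mathcal G$, and $\zeta$ is independent of $\mathcal G$. Let $X_z$ solve (\ref{model}) with noise $W^\circ+ze$, and put $F(z)=X_z(s)$, so that $X(s)=F(\zeta)$. The difference $X_z-X_{z'}$ solves a linear equation with a coefficient $\mu$ satisfying $|\mu|\le\kappa$. Hence
$$\frac{F(z)-F(z')}{z-z'}=\int_{s-d}^s\exp\Big(\int_u^s\mu\Big)\sigma(u)\,de(u)\asymp d^H .$$
Given $\mathcal G$, the variable $X(s)$ therefore has a density $p(y)\asymp d^{-H}\varphi_1(F^{-1}(y))$. This proves (a).

In case (b), the interval $F^{-1}(J)$ has length $\lesssim1/\Lambda$. If it meets $[-\Lambda,\Lambda]$, then $\varphi_1$ varies on it by a bounded factor. Otherwise $\P(X(s)\in J\mid\mathcal G)\le e^{-\Lambda^2/2}$. In both cases,
$$p\ge c|J|^{-1}\big(\P(X(s)\in J\mid\mathcal G)-e^{-\Lambda^2/2}\big)\quad\text{on }J .$$
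Now use $\Var(g(X(s))\mid\mathcal G)=\inf_z\int(g-z)^2p$ and $\Var(\cdot\mid\F_t)\ge\E[\Var(\cdot\mid\mathcal G)\mid\F_t]$.

In case (c), take $d=1$. We have $|F(0)|\le|X(s)|+C|\zeta|$, whose mean is bounded by Lemma \ref{Lpath}. With probability at least $1/2$, $|F(0)|$ is thus at most a fixed constant. On this event, $p$ is bounded below on $[-r-2,r+2]$.
\end{proof}

\begin{lemma}\label{Lreg}
The probability that $X$ is not regular is negligible.
\end{lemma}

\begin{proof}
Properties (R1) and (R2) hold when $\max_{u\le T}\Xi_u\le\Lambda$. By Lemma \ref{Lpath}, this fails with probability $\lesssim T\exp(-\Lambda^c)$.

For (R3), order the times $u=t_0<t_1<\dots<t_k\le u+1$ and apply Lemma \ref{Lcond}(a) successively:
$$\E\Big(\int_u^{u+1}\one_F(X(t))dt\Big)^k\le k!\,(C|F|)^k\int\prod_{j=1}^k(t_j-t_{j-1})^{-H}dt_1\cdots dt_k\le k!\,\Big(\frac{C|F|}{1-H}\Big)^k .$$
So this occupation time exceeds $\Lambda|F|$ with probability at most $2e^{-c\Lambda}$. Only polynomially many pairs $(u,F)$ have $u\le T$ and $F\cap[-\Lambda,\Lambda]\ne\emptyset$, and a union bound completes the proof.
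\end{proof}

\end{document}
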